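# Stochastic Mirror Descent on a Network Is Either Euclidean or Dynamically Universal

Claude

*Autonomous unpublished manuscript*

***Abstract*— The noise in continuous-time Mirror Descent (MD) can be reduced by running many copies of it and coupling them through a graph Laplacian. One expects that, for a strongly convex objective, the average of the copies (the "mean field") will settle down. We determine, for every potential function in dimension $n\ge2$, whether this is so. If the potential is quadratic and there are no constraints, the network contracts at a rate independent of its size. For every other potential, and at every noise level, a suitable strongly convex objective gives the mean field arbitrarily many stable equilibria. Moreover, every orientation-preserving diffeomorphism of $\mathbb R^{n-2}$ can be approximated by a return map of the mean field, and the dimension $n-2$ is optimal. On complete graphs and on all bounded-degree expanders, a network of $N$ agents follows these dynamics for a time exponential in $N$. For the entropy on a simplex with $2d+2$ vertices, the mean field can follow any smooth $d$-dimensional vector field on an arbitrarily large region.**

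## I. Introduction

Convex programs $\min\{f(x):x\in\mathsf X\}$ with very many variables are usually solved by first-order methods, often on many noisy processors at once. The method of Mirror Descent (MD) of Nemirovski and Yudin [1] adapts to the geometry of $\mathsf X$ through a strongly convex potential $\psi$. In continuous time it reads

$$\dot z=-\nabla f(x),\qquad x=\nabla\psi^*(z).\tag{1}$$

For strongly convex $f$, the potential affects how fast $x(t)$ converges, but not whether it does.

White noise added to (1) leaves a residual error [2], [3]. Raginsky and Bouvrie [2] proposed to reduce it by redundancy: $N$ agents with the same objective and independent noises are coupled through a graph Laplacian. The noise in their average, the *mean field*, has its variance divided by $N$, and the coupling keeps the agents near that average. The scheme therefore rests on the convergence of the mean field. The analysis in [2] is completed only when $f-\psi$ is affine, in which case the mean field is an Ornstein–Uhlenbeck process.

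Borovykh, Kantas, Parpas and Pavliotis [4] obtained variance reduction and exponential convergence to equilibrium for a wider class. They assume that $\nabla f\circ\nabla\psi^*$ is the gradient of a convex or strongly convex function, which requires the Hessians of $f$ and $\psi^*$ to commute. The recent refined analyses of decentralized stochastic gradient descent [5], [6] are Euclidean. This leaves a basic question: *for which potentials does strong convexity of $f$ force the mean field to settle down?*

The present paper answers this question for every potential in dimension $n\ge2$. If $\psi$ is quadratic on $\mathsf X=\mathbb R^n$, the network contracts (Proposition 1). In **every** other case, including every compact $\mathsf X$, the mean field is dynamically universal (Theorem 1). With a smooth, strongly convex objective it can have:

- any number of stable equilibria, if $n\ge2$;
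- any number of stable limit cycles, if $n\ge3$;
- horseshoes and hyperbolic strange attractors, if $n\ge4$;
- in general, a return map arbitrarily close to any given orientation-preserving diffeomorphism in dimension $n-2$.

Finite networks inherit this behavior for a time $e^{cN}$, at any noise level and any coupling strength (Theorem 2). In particular, they can take exponentially long to forget their initial condition. For the entropy we prove a stronger, global statement (Theorem 3).

Noise and coupling are known to create oscillations in populations of suitably designed or excitable units [7], [8]. Learning dynamics in games can oscillate [9] and can approximate arbitrary flows [10]. Here, by contrast, identical agents minimize one strongly convex function, and the conclusion holds for each prescribed geometry in a fixed dimension. Our notion of universality through return maps follows [11], [12], and the strategy of realizing a given dynamics on an invariant manifold follows work such as [13]. Other borrowed tools are credited where they are used.

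### A. Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\zeta\cdot u=\sum_j\zeta_ju_j$ for complex vectors. For $\boldsymbol z=(z^1,\dots,z^N)\in(\mathbb R^n)^N$ we set $\overline z=N^{-1}\sum_iz^i$, $\widetilde z^i=z^i-\overline z$, and $\|\boldsymbol z\|^2=N^{-1}\sum_i|z^i|^2$. The class $C_b^\infty$ consists of smooth functions that are bounded together with each of their derivatives. *Smooth convergence* means locally uniform convergence of all derivatives. In any dimension, $e_1$ is the first basis vector and $\mathsf S$ is the shift, $\mathsf S(u_1,\dots,u_D)=(u_2,\dots,u_D,0)$.

## II. Distributed stochastic MD: preliminaries

Let $\mathsf X\subseteq\mathbb R^n$ be closed and convex, with nonempty interior $\mathsf X^\circ$. A lower-dimensional set, such as a simplex, is regarded as a subset of its affine hull.

**Definition 1.** *A* potential *is a continuous, $\alpha$-strongly convex function $\psi:\mathsf X\to\mathbb R$, where $\alpha>0$. It is* Euclidean *if $\mathsf X=\mathbb R^n$ and $\psi$ is a quadratic polynomial. An* objective *is a smooth $f:\mathbb R^n\to\mathbb R$ whose Hessian is bounded and satisfies $\nabla^2f\succeq\mu I$ for some $\mu>0$.*

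Let $\psi^*(z)=\max_{x\in\mathsf X}\{\langle x,z\rangle-\psi(x)\}$. The mirror map $Q=\nabla\psi^*$ is $1/\alpha$-Lipschitz, and $\mathsf X^\circ\subseteq Q(\mathbb R^n)\subseteq\mathsf X$. It is affine exactly when $\psi$ is Euclidean. We assume neither smoothness nor steepness of $\psi$. For example, the orthogonal projection onto any $\mathsf X\ne\mathbb R^n$ is a non-Euclidean mirror map in this sense.

Put $h=-\nabla f\circ Q$. On a weighted undirected graph $G$ with Laplacian $\mathscr L$, the network of [2] is

$$\mathrm dZ^i_t=\Big[h(Z^i_t)-\sum_{j=1}^N\mathscr L_{ij}Z^j_t\Big]\mathrm dt+\sigma\,\mathrm dB^i_t,\qquad i=1,\dots,N,\tag{2}$$

where the $B^i$ are independent standard Wiener processes. A *consensus state* is a deterministic initial condition with $Z^1_0=\dots=Z^N_0$.

Throughout, we fix arbitrary $\sigma>0$ and $0<\lambda_-\le\lambda_+$. Let $\mathcal G$ be the class of connected graphs with $N\ge2$ whose nonzero Laplacian eigenvalues lie in $[\lambda_-,\lambda_+]$. This covers complete graphs with weights $\lambda_-/N$ and, for suitable $\lambda_\pm$, any family of bounded-degree expanders.

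The Euclidean case follows from a standard coupling argument.

**Proposition 1.** *Let $Q(z)=Cz+x_0$ with $C\succ0$. On any graph, the difference $\boldsymbol\Delta_t$ of two solutions of (2) driven by the same noise satisfies*

$$\sum_i\langle\Delta^i_t,C\Delta^i_t\rangle\le e^{-2\mu\lambda_{\min}(C)t}\sum_i\langle\Delta^i_0,C\Delta^i_0\rangle.$$

*Proof.* By strong convexity, the derivative of the left-hand side is at most $-2\mu\sum_i|C\Delta_t^i|^2-2\langle\boldsymbol\Delta_t,(\mathscr L\otimes C)\boldsymbol\Delta_t\rangle$, and $\mathscr L\otimes C\succeq0$. □

## III. The mean-field equation

Let $\mathscr L^+$ be the pseudoinverse of $\mathscr L$. For $G\in\mathcal G$, the numbers $s_i=\sigma^2\mathscr L^+_{ii}/2$ lie in the interval $\mathsf I=[\sigma^2/(4\lambda_+),\sigma^2/(2\lambda_-)]$. Let $\pi_G$ be their empirical distribution.

Given any probability measure $\pi$ on $\mathsf I$, let $\xi$ have the law $\int N(0,sI_n)\,\pi(\mathrm ds)$. The *mean-field equation* is

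$$\dot m=H_{f,\pi}(m),\qquad H_{f,\pi}(m)\triangleq-\mathbb E\,\nabla f\big(Q(m+\xi)\big).\tag{3}$$

Its right-hand side is smooth and globally Lipschitz. We first show that it describes the network for a very long time.

**Proposition 2.** *Fix an objective $f$, a compact $K\subset\mathbb R^n$, and $T,\varepsilon>0$. For every sufficiently small $\delta>0$ there are $c>0$ and $N_0$ with the following property. Run (2) with objective $\delta f$, from a consensus state, on any $G\in\mathcal G$ with $N\ge N_0$. Let $\varphi$ be the flow of $H_{f,\pi_G}$. Then, with probability at least $1-e^{-cN}$, for all $t\le e^{cN}$ we have $\|\widetilde{\boldsymbol Z}_t\|\le3\sigma\sqrt{n/\lambda_-}$ and*

$$\overline Z_t\in K\ \Longrightarrow\ \sup_{0\le s\le T}\big|\overline Z_{t+s/\delta}-\varphi_s(\overline Z_t)\big|\le\varepsilon.\tag{4}$$

**Remark 1.** Luçon and Poquet [8] established this kind of Gaussian averaging for all-to-all coupling in the limit $N=\infty$. Since $\delta f$ is again an objective, the smallness of $\delta$ places no restriction on $\sigma$ or on $\lambda_\pm$. ◇

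*Proof.* Let $\ell$ be a Lipschitz constant of $h=-\nabla f\circ Q$. All the fields $H_{f,\pi}$ are $\ell$-Lipschitz and uniformly bounded at the origin. Hence one ball $K'$ contains the unit neighborhood of $\varphi_s(K)$ for all $s\le T$ and all $G$.

Let $\boldsymbol U$ be the stationary solution of $\mathrm d\boldsymbol U=-(\mathscr L\otimes I)\boldsymbol U\mathrm dt+\sigma\,\mathrm d\widetilde{\boldsymbol B}$ with $\overline U=0$. Its covariance is $\frac{\sigma^2}2\mathscr L^+\otimes I$, so $U^i_t\sim N(0,s_iI)$. Put $C_0=\sigma\sqrt{n/\lambda_-}$, fix $\eta>0$, and consider the bounds

$$\|\boldsymbol U_t\|\le C_0,\qquad\sup_{m\in K'}\Big|\frac1N\sum_ih(m+U^i_t)-H_{f,\pi_G}(m)\Big|\le\eta.\tag{5}$$

The norm and the average in (5) are $O(N^{-1/2})$-Lipschitz functions of a Gaussian vector with bounded covariance. The norm has mean at most $C_0/\sqrt2$, and the average has mean $H_{f,\pi_G}(m)$. By Gaussian concentration and a finite net of $K'$, (5) holds at a given time with a fixed margin, except with probability exponentially small in $N$.

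Doob's inequality for $\exp(|\boldsymbol B_{t+s}-\boldsymbol B_t|^2/4\Delta)$ gives $\sup_{s\le\Delta}\|\boldsymbol B_{t+s}-\boldsymbol B_t\|\le2\sqrt{n\Delta}$, except with probability $(\sqrt2/e)^{nN}$. Since $\mathscr L\preceq\lambda_+I$, the process $\boldsymbol U$ then moves by $O(\sqrt\Delta)$ in $\|\cdot\|$ during this interval. It therefore suffices to check (5) on a time grid whose mesh is independent of $N$. Likewise, $\sigma\overline B$ oscillates by at most $\eta$ on a given unit interval, except with exponentially small probability. By a union bound, for some $c>0$ and all large $N$, these estimates hold throughout $[0,e^{cN}+T/\delta]$ with probability at least $1-e^{-cN}$. We work on this event.

The difference $\boldsymbol E=\widetilde{\boldsymbol Z}-\boldsymbol U$ has no noise term and satisfies $\overline E=0$, so

$$\frac{\mathrm d}{\mathrm dt}\|\boldsymbol E\|\le-\lambda_-\|\boldsymbol E\|+\delta\ell(\|\boldsymbol E\|+C_0).$$

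If $2\delta\ell\le\lambda_-$, this gives $\|\boldsymbol E_t\|\le C_0(e^{-\lambda_-t/2}+2\delta\ell/\lambda_-)$, and hence $\|\widetilde{\boldsymbol Z}_t\|\le3C_0$. Finally,

$$\mathrm d\overline Z=\frac\delta N\sum_ih(\overline Z+U^i+E^i)\,\mathrm dt+\sigma\,\mathrm d\overline B.$$

Until it leaves $K'$, the path $s\mapsto\overline Z_{t+s/\delta}$, $s\le T$, thus satisfies the integral form of (3) with error at most

$$T\eta+\frac{2\delta\ell C_0(1+\ell T)}{\lambda_-}+\eta\Big(\frac T\delta+2\Big).$$

Choose $\delta$, and then $\eta$, to make this less than $e^{-\ell T}\min(\varepsilon,1)$. Gronwall's inequality shows that the path stays in $K'$ and satisfies (4). □

## IV. Objectives with a narrow valley

In this section $\pi$ is fixed. Put $\Psi(m)=\mathbb E\psi^*(m+\xi)$, so that $\nabla\Psi(m)=\mathbb EQ(m+\xi)$.

The Hessian $\nabla^2\Psi(m)=\mathbb E\nabla^2\psi^*(m+\xi)$ is positive definite. Indeed, a null vector $a\neq0$ would satisfy $\nabla^2\psi^*a=0$ almost everywhere, so $\langle a,Q\rangle$ would be constant, although the range of $Q$ contains $\mathsf X^\circ$. Also, $0\le\Psi-\psi^*\le\mathbb E|\xi|^2/2\alpha$, so the conjugate of $\Psi$ has domain $\mathsf X$. By Legendre duality [14, Theorem 26.5], $\nabla\Psi$ is a diffeomorphism of $\mathbb R^n$ onto $\mathsf X^\circ$.

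**Definition 2.** *A smooth vector field $V$ on an open set $O\subseteq\mathbb R^D$ is* realizable *if, for every closed ellipsoid $\mathsf B\subset O$, $r\ge1$ and $\varepsilon>0$, there are an objective $f$, an affine map $R:\mathbb R^n\to\mathbb R^D$, a $C^r$ map $\iota:\mathsf B\to\mathbb R^n$ with $R\circ\iota=\mathrm{id}$, and $\tau,\beta>0$ such that:*

1. *$H_{f,\pi}$ is tangent to $\iota(\mathsf B)$, and on this manifold $u=Rm$ obeys $\dot u=\tau\widehat V(u)$ with $\|\widehat V-V\|_{C^r(\mathsf B)}<\varepsilon$;*
2. *along (3), $|m-\iota(Rm)|$ decreases at exponential rate at least $\beta$, as long as it is at most $\beta$ and $Rm\in\mathsf B$.*

Realizability is preserved by affine changes of coordinates and by multiplication by positive constants. It is also preserved by smooth limits, including limits of fields whose domains exhaust $\mathbb R^D$.

Take an orthogonal splitting $\mathbb R^n=\mathbb R^k\times\mathbb R^D$, and write $x=(y,w)$, $m=(m',\omega)$ and $Q(m+\xi)=(Y_m,W_m)$. Our objectives are stiff in $y$ and nearly flat in $w$. The key fact is that the slope in $w$ can then be an *arbitrary* function of $y$ without violating convexity.

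**Lemma 1.** *Let $F(y)=|y|^2/2$, or let $k=1$ and let $F$ be smooth with $1/2\le F''\le2$. Suppose that $m(\omega)=(\Gamma(\omega),\omega)$, $\omega\in O$, is a smooth graph on which $\mathbb E\nabla F(Y_m)=0$. Then, for every $P\in C_b^\infty(\mathbb R^k;\mathbb R^D)$ and every symmetric $A\succ0$, the field*

$$V(\omega)=\mathbb E\big[P(Y_{m(\omega)})-AW_{m(\omega)}\big]\tag{6}$$

*is realizable, with $Rm=\omega$ and with $\iota$ arbitrarily close to $m(\cdot)$.*

*Proof.* Let $\chi:\mathbb R^D\to\mathbb R^D$ be smooth, compactly supported and equal to the identity near $0$. Put $\chi_j(w)=j\chi(w/j)$ and

$$f(y,w)=F(y)+\nu\Big[\tfrac12\langle w,Aw\rangle-\langle P(y),\chi_j(w)\rangle\Big].\tag{7}$$

The second derivatives of $\chi_j$ are $O(1/j)$, so $\nabla^2_{ww}f\succeq\nu A/2$ for large $j$. For fixed $j$ and small $\nu>0$, we have $\nabla^2_{yy}f\succeq I/4$ and $\nabla^2_{yw}f=O(\nu)$, uniformly on $\mathbb R^n$. The Schur complement is at least $\nu A/2-O(\nu^2)$, so $f$ is an objective. Equation (3) becomes

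$$\dot m'=-\mathbb E\nabla F(Y_m)+O(\nu),\qquad\dot\omega=\nu\,\mathbb E\big[\nabla\chi_j(W_m)^TP(Y_m)-AW_m\big].$$

As $j\to\infty$, the last expectation converges smoothly to $\mathbb E[P(Y_m)-AW_m]$, by dominated convergence with all derivatives placed on the density of $\xi$. Fix $j$ large.

At $\nu=0$, the Jacobian of $\dot m'$ with respect to $m'$ is $-\mathbb E[\nabla^2F(Y_m)\nabla^2_{m'm'}\psi^*(m+\xi)]$. Under either hypothesis on $F$, it is symmetric and negative definite.

We now use Fenichel's theorem [15], [16]. For a smooth slow–fast system, it states that a compact graph of equilibria of the fast equation with Hurwitz Jacobian persists, for small $\nu$, as a locally invariant graph $m'=\Gamma_\nu(\omega)$, and that $\Gamma_\nu\to\Gamma$ in $C^r$ for any fixed $r$. This gives property 1 with $\tau=\nu$.

The time derivative of $m'-\Gamma_\nu(\omega)$ vanishes on the invariant graph. Its Jacobian in $m'$ has negative definite symmetric part near that graph when $\nu$ is small. This gives property 2. □

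The slow variables are thus driven by the *law* of $Y_m$. In the Euclidean case this law is determined by its mean, which the stiff direction holds fixed. We show that no other geometry has this property.

**Lemma 2.** *Let $n\ge2$ and let $\psi$ be non-Euclidean. Then there are a unit vector $a$, a function $p\in C_b^\infty(\mathbb R)$, and a point $m$ at which $\nabla_m\mathbb E\,p(\langle a,Q(m+\xi)\rangle)$ and $\nabla^2\Psi(m)a$ are linearly independent.*

*Proof.* Suppose not. For $x\in\mathsf X^\circ$, put $X_x=Q((\nabla\Psi)^{-1}(x)+\xi)$. This is a random point of $\mathsf X$ with mean $x$. By the chain rule, $\nabla_x\mathbb Ep(\langle a,X_x\rangle)$ is always a multiple of $a$. Hyperplane sections of $\mathsf X^\circ$ are connected, so

$$\text{for each }a\text{, the law of }\langle a,X_x\rangle\text{ depends on }x\text{ only through }\langle a,x\rangle.\tag{8}$$

For $a\ne0$, the variance of $\langle a,X_x\rangle$ is positive. Moreover, $|X_x-x|\le(|\xi|+\mathbb E|\xi|)/\alpha$. Hence, whenever $x\to x_0\in\mathsf X$, a subsequence of the laws of $X_x$ converges, together with its second moments, to a law on $\mathsf X$ with mean $x_0$.

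Suppose first that $\mathsf X$ contains no line. Then it has an extreme point $x_0$, and the only law on $\mathsf X$ with mean $x_0$ is the point mass. Choose $x_1\in\mathsf X^\circ$ and a nonzero $a\perp x_1-x_0$. By (8), the variance of $\langle a,X_x\rangle$ is constant along the segment $(x_0,x_1]$. But it tends to zero at $x_0$, a contradiction.

So $\mathsf X$ contains a line, with direction $e$, and $\mathsf X^\circ+\mathbb Re=\mathsf X^\circ$. The function

$$\phi(a,x)=\mathbb E\exp(i\langle a,X_x-x\rangle)$$

is Lipschitz in $a$, uniformly in $x$. Let $a\perp e$, let $x,x'\in\mathsf X^\circ$, and put $a'=a+\eta e$ with $\eta\neq0$. Choose $x''\in x+\mathbb Re$ with $\langle a',x''\rangle=\langle a',x'\rangle$. By (8),

$$\phi(a,x)=\phi(a,x''),\qquad\phi(a',x'')=\phi(a',x').$$

Thus $\phi(a,x)-\phi(a,x')=O(\eta)$. Letting $\eta\to0$, we find that the law of $\langle a,X_x-x\rangle$ does not depend on $x$ when $a\perp e$.

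If $\mathsf X\ne\mathbb R^n$, let $a$ be normal to a supporting hyperplane at a boundary point $x_0$. Then $a\perp e$, and any law on $\mathsf X$ with mean $x_0$ is carried by that hyperplane. Once again a positive constant variance tends to zero, which is impossible.

Therefore $\mathsf X=\mathbb R^n$. Every $a$ is now orthogonal to some line in $\mathsf X$, so the law of $X_x-x$ does not depend on $x$. The maps $z\mapsto Q(m+z)-\nabla\Psi(m)$ are thus gradients of convex functions that all push the law of $\xi$ to the same measure. By McCann's theorem [17], two gradients of convex functions with the same push-forward of an absolutely continuous probability measure agree almost surely. By continuity, $Q(m+z)-Q(z)$ is independent of $z$ for every $m$. Hence $Q$ is affine, a contradiction. □

Lemma 2 supplies one nontrivial statistic. Next we obtain all powers of a single linear form.

**Lemma 3.** *Let $a\ne0$ and $Y_m=\langle a,Q(m+\xi)\rangle$. Every nonempty open set contains a point $m_0$ with the following property. There are a nonzero $\zeta\in\mathbb C^n$ and complex-valued $p_0,p_1,\ldots\in C_b^\infty(\mathbb R)$ such that*

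$$\mathbb E\,p_k(Y_{m_0+u})=(\zeta\cdot u)^k+O(|u|^{k+1}),\qquad k\ge0.\tag{9}$$

**Remark 2.** The spaces $\Pi_k$ below form the "least part" of de Boor and Ron [18]. Their invariance under differentiation at generic points is known for finite-dimensional function spaces [19]. We include the argument. ◇

*Proof.* Let $\mathcal V$ be the space of functions $m\mapsto\mathbb Ep(Y_m)$ with $p\in C_b^\infty$ real. Its elements are real-analytic. It is infinite-dimensional, because $\langle a,Q\rangle$ is continuous and nonconstant, and because convolution with the density of $\xi$ is injective on bounded functions (its Fourier transform is smooth and positive).

For each $k$, the dimension of the space of $k$-jets of $\mathcal V$ at $m$ is bounded and lower semicontinuous in $m$. It is therefore locally constant on a dense open set. By Baire's theorem, we can choose $m_0$ in the given open set so that each of these dimensions is locally constant at $m_0$. Let $\Pi_k$ be the space of homogeneous polynomials $q$ of degree $k$ such that $g(m_0+u)=q(u)+O(|u|^{k+1})$ for some $g\in\mathcal V$.

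We claim that $\partial_l\Pi_k\subseteq\Pi_{k-1}$. Take $q$ and $g$ as above, and choose $g_i\in\mathcal V$ whose $(k-1)$-jets form a basis of the $(k-1)$-jets of $\mathcal V$ at $m_0$. They also do so at nearby points. Hence there are smooth functions $\beta_i$, with $\beta_i(m_0)=0$, such that

$$\partial^\gamma g(m)=\sum_i\beta_i(m)\,\partial^\gamma g_i(m),\qquad|\gamma|\le k-1.$$

Differentiating at $m_0$ shows that $\partial_lg$ has the same $(k-1)$-jet there as $\sum_i\partial_l\beta_i(m_0)g_i\in\mathcal V$. This proves the claim.

If some $\Pi_k$ were zero, all later ones would be zero too. By analyticity, each element of $\mathcal V$ would then be determined by a jet of fixed order, which is impossible. So every $\Pi_k$ is nonzero.

Let $\mathcal I_k$ be the space of complex forms $b$ of degree $k$ with $b(\partial)\Pi_k=0$. By the claim, $\bigoplus_k\mathcal I_k$ is an ideal, and in no degree does it contain all forms. By the Nullstellensatz it has a common zero $\zeta\ne0$. For $b\in\mathcal I_k$,

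$$b(\partial)(\zeta\cdot u)^k=k!\,b(\zeta)=0.$$

The pairing $(b,q)\mapsto b(\partial)q$ is nondegenerate on forms of degree $k$. Hence $(\zeta\cdot u)^k\in\Pi_k+i\Pi_k$, which is (9). □

Together, the three lemmas realize every chain of integrators with nonlinear output injection, a class of Lur'e systems.

**Proposition 3.** *Let $n\ge2$ and let $\psi$ be non-Euclidean. For every smooth $g:\mathbb R\to\mathbb R^{n-1}$, the following system on $\mathbb R^{n-1}$ is realizable:*

$$\dot u=\mathsf Su+g(u_1).\tag{10}$$

*Proof. Step 1: the valley.* Take $a$ and $p$ from Lemma 2, and split $\mathbb R^n$ with $y=\langle a,x\rangle$. The independence in Lemma 2 holds on an open set. Take $m_0$ in this set, and $\zeta$, from Lemma 3. Then

$$c_0=\nabla^2\Psi(m_0)a,\qquad c_1=\nabla_m\mathbb Ep(Y_m)|_{m=m_0}$$

are independent. We may multiply $\zeta$ by any nonzero complex number, rescaling the $p_k$ accordingly.

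For small $t$, define $F$ by $F'(y)=y+tp(y)-\mathrm{const}$, with the constant chosen so that $\mathbb EF'(Y_{m_0})=0$. The implicit function theorem gives a graph $m(\omega)$ as in Lemma 1. Translate $\omega$ so that $m(0)=m_0$. Let $J_t$ and $M_t$ be the derivatives at $0$ of $m(\omega)$ and of $\mathbb EW_{m(\omega)}$. Both are continuous in $t$, and the range of $J_t$ is $(c_0+tc_1)^\perp$. The matrix $M_0$ is a Schur complement of $\nabla^2\Psi(m_0)$, so it is symmetric and positive definite.

We arrange that the pair $(AM_t,c)$ is observable, where $c=\operatorname{Re}J_t^T\zeta$. For any $c\ne0$, some $A\succ0$ makes $(AM_0,c)$ observable: choose $M_0^{1/2}AM_0^{1/2}$ with distinct eigenvalues and with no eigenvector orthogonal to $M_0^{-1/2}c$. There are two cases.

- If $\zeta\notin\mathbb Cc_0$, take $t=0$. Then $J_0^T\zeta\ne0$, and we rescale $\zeta$ so that $c\ne0$.
- If $\zeta\in\mathbb Cc_0$, normalize $\zeta=-c_0/t$. Then $c=J_t^Tc_1$, which tends to $J_0^Tc_1\ne0$ as $t\to0$. Choose $A$ for the limiting pair, and then take $t\ne0$ small.

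*Step 2: pole placement.* By observability, there is a vector $b$ for which $\Lambda=-AM_t+bc^T$ is nilpotent. The matrix $\mathsf T$ with rows $c^T\Lambda^{j-1}$, $1\le j\le n-1$, is invertible, and $\mathsf T\Lambda\mathsf T^{-1}=\mathsf S$. The complex linear form $u\mapsto\zeta\cdot J_t\mathsf T^{-1}u$ has real part $u_1$. It can therefore be written as $\kappa\ell(u)$, where $\kappa\ne0$ and $\ell(u)=u_1+\sum_{j\ge2}\ell_ju_j$.

*Step 3: magnification.* We rescale jets, as in [20]. Given finitely many $b_k\in\mathbb R^{n-1}$ and $\rho>0$, apply Lemma 1 with

$$P(y)=A\,\mathbb EW_{m_0}+b\operatorname{Re}p_1(y)+\sum_k\rho^{1-k}\,\mathsf T^{-1}b_k\operatorname{Re}\big(\kappa^{-k}p_k(y)\big).$$

Use the coordinates $u=\mathsf T\omega/\rho$. By (9) and Taylor's theorem, as $\rho\to0$ the field (6) converges smoothly to

$$\mathsf Su+\sum_kb_k\operatorname{Re}\big(\ell(u)^k\big).\tag{11}$$

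Thus (11) is realizable for every choice of the $b_k$.

*Step 4: isolating $u_1$.* In (11), multiply the $j$th entry of every $b_k$ by $\eta^j$. Substitute $u_j=\eta^{j-1}\hat u_j$ and divide the field by $\eta$. The result is

$$\mathsf S\hat u+\sum_kb_k\operatorname{Re}\Big[\Big(\hat u_1+\sum_{j\ge2}\eta^{j-1}\ell_j\hat u_j\Big)^k\Big].$$

Letting $\eta\downarrow0$ gives (10) for every polynomial $g$. A further smooth limit gives every smooth $g$. □

## V. Universality

The nonlinearity in (10) depends on only one coordinate. We show that its return maps are nevertheless arbitrary. Let $d=n-2\ge1$, and write $u=(\theta,v)\in\mathbb R\times\mathbb R^d$ and $g=(c,b)$. Then (10) reads

$$\dot\theta=v_1+c(\theta),\qquad\dot v=\mathsf Sv+b(\theta).\tag{12}$$

While $\theta$ increases it can serve as time, and $b$ and $c$ become open-loop controls. Constant controls give the fields

$$V_{b,c}(v)=\frac{\mathsf Sv+b}{v_1+c}\qquad\text{on }\{v_1+c>0\}.$$

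**Lemma 4.** *On any compact set, and for any $r$, every orientation-preserving smooth diffeomorphism $\Phi$ of $\mathbb R^d$ is a $C^r$ limit of finite compositions of forward flow maps of the fields $V_{b,c}$.*

**Remark 3.** The proof uses the saturation method of geometric control [21]. See [22] for controllability on groups of diffeomorphisms. ◇

*Proof.* Call a map *attainable* if it has this approximation property on every compact subset of its domain. Call a smooth field attainable if all its forward flow maps are. Attainable maps are closed under composition and smooth limits. By continuous dependence and the Lie–Trotter formula, the attainable fields on a given open set form a convex cone that is closed under smooth limits.

Work on a half-space $\{v_1>-c_*\}$, and take $c>c_*$. The cone contains

$$\mathsf Sv=\lim_{c\to\infty}cV_{0,c}(v),\qquad\pm\frac b{v_1+c}=\lim_{s\to\infty}s^{-1}V_{\pm sb,c}(v).$$

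The closed linear span of the functions $1/(v_1+c)$ contains every power $v_1^k$. This follows by induction, since $cv_1^k/(v_1+c)$ is a combination of lower powers and $1/(v_1+c)$, and it tends to $v_1^k$ as $c\to\infty$. Because $c_*$ is arbitrary, $\mathsf Sv$ and all the fields $v_1^kb$ are attainable on $\mathbb R^d$.

Choose $b_0$ so that $\Lambda=\mathsf S+b_0e_1^T$ has distinct eigenvalues in $i\mathbb Z$. The field $\Lambda v$ is attainable and its flow is periodic, so $e^{t\Lambda}$ is attainable for all real $t$. Conjugating the fields $v_1b$ by these maps gives all fields $(e_1^Te^{t\Lambda}v)b$. Since $(\Lambda,e_1)$ is observable, these span all linear fields. Hence every linear map with positive determinant is attainable.

Conjugating $v_1^kb$ by such maps gives $\langle a,v\rangle^kb$ for all $a$, $b$ and $k$. These span the polynomial fields, so every smooth field is attainable.

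Finally, the diffeomorphisms $\Phi_t(v)=(\Phi(tv)-\Phi(0))/t+t\Phi(0)$ join $\nabla\Phi(0)$ smoothly to $\Phi$. Thus $\Phi$ is a linear map with positive determinant followed by the flow of a smooth time-dependent field. Freezing this field on short time intervals completes the proof. □

It remains to bring the trajectories back to $\theta=0$ without undoing the work of the controls.

**Lemma 5.** *Let $\Phi$ be as in Lemma 4, and let $\mathsf D$ be a closed ball with $\mathsf D\cup\Phi(\mathsf D)\subset\{v_1>0\}$. For any $r\geq1$ and $\varepsilon>0$, there are smooth $b,c$ for which the first-return map of (12) to $\Sigma=\{\theta=0,\ v_1>0\}$ is defined on $\mathsf D$ and is within $\varepsilon$ of $\Phi$ in $C^r(\mathsf D)$. Up to their return, these trajectories meet $\{\theta=0\}$ only transversally, and their one intermediate crossing has $v_1<0$.*

*Proof.* By Lemma 4, piecewise constant $b,c$ on some interval $[0,L]$ make the passage from $\theta=0$ to $\theta=L$ as close to $\Phi$ as we wish. Outside this interval, for parameters $\gamma,K>0$, set

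$$\begin{aligned}c&=2\gamma K(\theta-L),&b&=-(1+\gamma^2)K^2(\theta-L)e_1&&(\theta>L),\\c&=-2\gamma K\theta,&b&=-(1+\gamma^2)K^2\theta\,e_1&&(\theta<0).\end{aligned}$$

For $\theta>L$, use the variable $x=K(\theta-L)$ and the time $s=Kt$. Then

$$\frac{\mathrm dx}{\mathrm ds}=v_1+2\gamma x,\qquad\frac{\mathrm dv}{\mathrm ds}=-(1+\gamma^2)x\,e_1+K^{-1}\mathsf Sv.$$

At $K=\infty$ the solution is $x=v_1(0)e^{\gamma s}\sin s$, which returns transversally to zero at $s=\pi$. Put $\kappa=e^{\pi\gamma}$. As $K\to\infty$, the upper excursion therefore converges smoothly to the map $v\mapsto(-\kappa v_1,v_2,\dots,v_d)$. In the same way, the lower excursion converges to $v\mapsto(-v_1/\kappa,v_2,\dots,v_d)$.

For the descent through $[0,L]$, use the coordinates $\hat v=(-v_1/\kappa,v_2,\dots,v_d)$. Then $\dot\theta=-\kappa\hat v_1+c(\theta)$, while $\mathsf Sv$ does not involve $v_1$. Hence $\mathrm d\hat v/\mathrm d\theta=O(1/\kappa)$, together with all derivatives in $\hat v$, on compact subsets of $\{\hat v_1>0\}$. Taking first $\gamma$ and then $K$ large makes the composition of the upper excursion, the descent and the lower excursion arbitrarily $C^r$-close to the identity.

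Finally, mollify $b$ and $c$ in thin layers around their finitely many break points. At each crossing of a break point, $\dot\theta$ has the same strict sign on both sides. So $\theta$ can still serve as time inside the layers, and the return map changes in $C^r$ by an amount that tends to zero with their width. □

We can now state the main result.

**Theorem 1.** *Let $\psi$ be any non-Euclidean potential in dimension $n\ge2$, and let $\pi$ be any probability measure on $\mathsf I$.*

*(a) For every $J$, there is an objective for which (3) has at least $J$ exponentially stable equilibria.*

*(b) Let $n\ge3$, let $\Phi$ be an orientation-preserving smooth diffeomorphism of $\mathbb R^{n-2}$, let $\mathsf D$ be a closed ball, and let $r\ge1$ and $\varepsilon>0$. There is an objective for which (3) has an exponentially attracting, locally invariant hypersurface containing a cross-section whose first-return map is within $\varepsilon$ of $\Phi$ in $C^r(\mathsf D)$. The coordinates on the section are affine functions of $m$.*

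**Remark 4.** Hyperbolic sets persist under $C^1$ perturbations, so (b) gives the limit cycles and chaotic sets listed in the Introduction. The theorem is sharp in three respects.

- For Euclidean $\psi$, the computation in Proposition 1 shows that (3) is a contraction.
- For every $\psi$, $\operatorname{div}H_{f,\pi}=-\mathbb E\operatorname{Tr}(\nabla^2f\,\nabla^2\psi^*)\le-\mu\operatorname{Tr}\nabla^2\Psi<0$. When $n=1$, there is thus at most one equilibrium.
- By the same inequality and Liouville's formula, the Floquet multipliers of any periodic orbit have product less than one. No return map can be $C^1$-close to $v\mapsto2v$ on the unit ball of $\mathbb R^{n-1}$, so the dimension $n-2$ cannot be increased. ◇

*Proof.* (a) Choose $b$ so that $\mathsf S+be_1^T$ is Hurwitz, and take $g(\theta)=b\sin\theta$ in (10). The points $\theta e_1$ with $\cos\theta=1$ are hyperbolic sinks. Apply Proposition 3 on a ball containing $J$ of them in its interior. They persist on the invariant manifold by property 1 of Definition 2. They are exponentially stable in $\mathbb R^n$ by property 2.

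(b) After conjugating $\Phi$ by a translation, Lemma 5 applies. Use Proposition 3 on a ball whose interior contains all trajectories from $\{0\}\times\mathsf D$ up to their return. By transversality, the return map depends continuously in $C^r$ on the vector field. □

Proposition 2 transfers this to the original stochastic network.

**Theorem 2.** *Let $\psi$ be non-Euclidean. In each of the following two settings there are $c>0$, $N_0$, and a finite list of objectives such that, on every $G\in\mathcal G$ with $N\ge N_0$, the network (2) has the stated property for some objective in the list.*

*(a) Let $n\ge2$ and $J\ge2$. There are disjoint compact sets $K_1,\dots,K_J$ and $J$ consensus states such that, starting from the $j$th state,*

$$\mathbb P\big\{\overline Z_t\in K_j\text{ for all }t\le e^{cN}\big\}\ge1-e^{-cN}.$$

*In particular, the laws of the network started from two of these states remain at total variation distance at least $1-2e^{-cN}$ until time $e^{cN}$.*

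*(b) Let $n\ge3$, and let $\Phi,\mathsf D,\varepsilon$ be as in Theorem 1, with $\Phi(\mathsf D)\subset\operatorname{int}\mathsf D$. There is an affine map $R_0:\mathbb R^n\to\mathbb R^{n-2}$ with the following property. For each $v\in\mathsf D$, there are a consensus state with $R_0\overline Z_0=v$ and stopping times $0=t_0<t_1<\cdots$, with gaps between two positive constants independent of $G$, such that*

$$\mathbb P\big\{|R_0\overline Z_{t_{k+1}}-\Phi(R_0\overline Z_{t_k})|\le\varepsilon\text{ for all }k\le e^{cN}\big\}\ge1-e^{-cN}.$$

**Remark 5.** The list does not depend on $N$. A single objective suffices along any sequence of graphs for which $\pi_G$ converges, such as the complete graphs with weights $\lambda_-/N$. ◇

*Proof.* Fix $\pi$, take $f$ from Theorem 1, and let $\varphi$ be the flow of $H_{f,\pi}$.

For (a), choose a small closed ball around each sink and a time $T$ such that $\varphi_T$ maps each ball into its interior. If the balls are small enough, the regions that they sweep out during $[0,T]$ are disjoint. Let the $K_j$ be disjoint compact neighborhoods of these regions. Apply (4), with a small tolerance, successively at the times $kT/\delta$.

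For (b), assume that $\varepsilon$ is less than the distance from $\Phi(\mathsf D)$ to $\partial\mathsf D$, and use Theorem 1 with accuracy $\varepsilon/4$. Undoing the translation in its proof, write $Rm=(\theta(m),R_0m)$. Consider the compact set

$$K=\{m:\ |\theta(m)|\le\eta,\ R_0m\in\mathsf D,\ |m-\iota(Rm)|\le\eta\}.$$

For small $\eta$, transversality extends the return time to a positive continuous function $T(m)$ on $K$, with $\theta(\varphi_{T(m)}(m))=0$ and

$$|R_0\varphi_{T(m)}(m)-\Phi(R_0m)|\le\varepsilon/2.$$

By property 2 of Definition 2, the map $m\mapsto\varphi_{T(m)}(m)$ sends $K$ into its interior. Start the network at $\iota(0,v)$ and put $t_{k+1}=t_k+T(\overline Z_{t_k})/\delta$, with $T=1$ outside $K$. For a small enough tolerance, (4) shows by induction that $\overline Z_{t_k}\in K$ and that the required inequality holds, as long as $t_k\le e^{cN}$. Decreasing $c$ gives the stated range of $k$.

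It remains to account for the difference between $\pi$ and $\pi_G$. The function $s\mapsto\int h(m+z)\,N(0,sI)(\mathrm dz)$ is Lipschitz on $\mathsf I$, uniformly in $m$. Hence $H_{f,\pi'}\to H_{f,\pi}$ uniformly as $\pi'\to\pi$ weakly. The arguments above therefore apply, with the same objective $\delta f$, to all large graphs for which $\pi_G$ lies in some neighborhood of $\pi$. The probability measures on $\mathsf I$ form a compact set, so finitely many such neighborhoods cover them. □

## VI. Case study: the entropy on the simplex

The construction for a general potential takes place in a small region. For the standard example of MD, a symmetry removes this restriction, and it yields prescribed flows as well as return maps.

Let $\mathsf X$ be the probability simplex with $2d+2$ vertices, indexed by $(j,\pm)$ for $0\le j\le d$, and let $\psi(x)=\sum x_{j\pm}\ln x_{j\pm}$. We put the origin at the uniform distribution and identify $\mathbb R^n$, $n=2d+1$, with the vectors whose entries sum to zero. The mirror map sends $z$ to the distribution proportional to $(e^{z_{j\pm}})$. Let

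$$\mathsf E=\{z\in\mathbb R^n:z_{j+}=z_{j-}\text{ for all }j\},\qquad\dim\mathsf E=d.$$

**Theorem 3.** *For every $\pi$, every smooth vector field on $\mathsf E$ is realizable. One can take $R$ to be the orthogonal projection onto $\mathsf E$, $\iota$ to be arbitrarily close to the inclusion, and $f$ to be minimized at the uniform distribution.*

**Remark 6.** No rescaling of space is involved. By Proposition 2 and the argument of Theorem 2, the mean field can be made to circle a prescribed stable limit cycle in $\mathsf E$ for exponentially long, as far from the optimum as we like. This holds for arbitrarily small $\sigma$, while the agents stay within root-mean-square distance $3\sigma\sqrt{n/\lambda_-}$ of the mean field. Thus close consensus does not imply convergence. ◇

*Proof.* Split $\mathbb R^n=\mathsf E^\perp\times\mathsf E$, with stiff coordinates $y_j=(x_{j+}-x_{j-})/\sqrt2$ and $F(y)=|y|^2/2$. For $\omega\in\mathsf E$ with entries $\omega_{j\pm}=\omega_j$,

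$$(Y_\omega)_j=\frac{e^{\omega_j}\big(e^{\xi_{j+}}-e^{\xi_{j-}}\big)}{\sqrt2\,\sum_ie^{\omega_i}\big(e^{\xi_{i+}}+e^{\xi_{i-}}\big)}.$$

Exchanging $\xi_{j+}$ and $\xi_{j-}$ shows that $\mathbb EY_\omega=0$. So Lemma 1 applies on all of $\mathsf E$, with $\Gamma=0$.

When no $y_j$ vanishes, define $L(y)\in\mathsf E$ by

$$L(y)_{j\pm}=\ln|y_j|-\frac1{d+1}\sum_i\ln|y_i|.$$

The common denominator cancels, so $L(Y_\omega)=\omega+\Xi$ almost surely, where $\Xi=L(Y_0)$ does not depend on $\omega$. For all small $a\in\mathsf E$ we have $\mathbb Ee^{i\langle a,\Xi\rangle}\ne0$. The bounded function $p_a(y)=e^{i\langle a,L(y)\rangle}/\mathbb Ee^{i\langle a,\Xi\rangle}$ then satisfies

$$\mathbb E\,p_a(Y_\omega)=e^{i\langle a,\omega\rangle}.$$

Multiply $p_a$ by smooth cutoffs that are compactly supported away from the coordinate hyperplanes and increase to one off those hyperplanes. By dominated convergence, the resulting expectations converge smoothly in $\omega$ to $e^{i\langle a,\omega\rangle}$. Difference quotients in $a$ at $0$ then give all polynomials in $\omega$.

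Every smooth field on $\mathsf E$ is therefore a smooth limit of fields $\mathbb EP(Y_\omega)$, with $P\in C_b^\infty$ real and vanishing near $y=0$. Apply Lemma 1 with $A$ sufficiently small. Since $P$ vanishes near $0$, the objective (7) satisfies $\nabla f(0)=0$. □

## VII. Conclusion

In dimension at least two, strong convexity of the objective guarantees convergence of the mean field of networked stochastic MD if and only if the geometry is unconstrained and Euclidean. In any other geometry, the mean field can approximate arbitrary dynamics in the largest dimension that volume contraction allows. A hypothesis relating the objective to the potential, as in [2] and [4], or some other additional restriction, is therefore necessary for mixing that is uniform in the size of the network.

Our objectives are badly conditioned and nearly flat along the valley, so the results are consistent with the known bounds on objective values. The construction gives no useful estimate of the condition number. It would be interesting to know how large it must be, at a given noise level, for the mean field to lose stability.
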